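# With a Wide Window, the Entropy Test of Normality Is a Range Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting null law of the entropy test of normality built on a kernel estimator of the quantile density. Vasicek's test is a special case. Without trimming, the limit changes from a normal law to a sum of two Gumbel variables when the window passes $n^{1/3}(\log n)^{2/3}$ spacings. Beyond this point the test is equivalent to the one-sided studentized range test, and its power against gross errors can tend to zero. We also obtain the effect of trimming, the local power, and a necessary and sufficient condition for consistency. Normalizing the spacings before smoothing them, following Parzen, restores the normal limit for every window $m\to\infty$ with $m=o(n)$.

## 1. Introduction and estimation

Let $X$ be a random variable with distribution function $F$, density $f$ and quantile density $q_F:=(F^{-1})'$. Its entropy
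$$H(X):=-\int_{\mathbb R} f(x)\log f(x)\,dx=\int_0^1\log q_F(t)\,dt$$
is at most $\frac12\log(2\pi e\operatorname{Var}X)$, with equality only for normal laws. Vasicek (1976) turned this fact into a test by estimating $q_F$ with spacings of order $2m$. Bouzebda, Elhattab, Keziou and Lounis (2011) replaced these spacings by a kernel estimator, trimmed the two ends of the integral, and calibrated the test by simulation.

Limit laws for such statistics under uniformity are due to Cressie (1976), Dudewicz and van der Meulen (1981) and van Es (1992), among others. Hall (1986) found that the usual spacings tests of uniformity must be modified when $m$ grows faster than $\sqrt n$. For the normal hypothesis, the best result known to us is that of Song (2002) [see also Lequesne and Regnault (2018)]. He proved that Vasicek's statistic is asymptotically normal under growth conditions that include $m=o(n^{1/3}(\log n)^{-2/3})$. This excludes the common rule $m\approx\sqrt n$ [Grzegorzewski and Wieczorkowski (1999)].

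The power study of Bouzebda et al. (2011), at $n=50$, has a curious feature. Against the uniform and Weibull laws they use bandwidths above $0.5$, and against Student laws about $0.02$ to $0.03$. In the same study, doubling $m$ lowers the power of Vasicek's test (in its bias-corrected form) against $t_5$ from $0.136$ to $0.055$. This suggests a question: *when the window is wide, which feature of the sample does the test measure?* We show that it measures the range if there is little trimming, and the quantile density at two points if there is much.

We now define the statistic. Let $X_{1;n}\le\dots\le X_{n;n}$ be the order statistics of an i.i.d. sample, and put $\sigma_n^2:=n^{-1}\sum(X_i-\overline X_n)^2$, $D_i:=X_{i+1;n}-X_{i;n}$ and $t_i:=i/n$. For a kernel $K$, a bandwidth $h=h_n$ and a trimming level $\varepsilon=\varepsilon_n\ge0$, set
$$\bar q_n(t):=\frac1h\sum_{i=1}^{n-1}K\Big(\frac{t-t_i}{h}\Big)D_i,$$
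$$\widehat H_n:=\varepsilon\log\bar q_n(\varepsilon)+\varepsilon\log\bar q_n(1-\varepsilon)+\int_\varepsilon^{1-\varepsilon}\log\bar q_n(t)\,dt,\qquad T_n:=\tfrac12\log(2\pi e\sigma_n^2)-\widehat H_n .$$
The test of level $\alpha\in\,]0,1[$ rejects normality when $T_n$ exceeds its null $(1-\alpha)$-quantile. We call $m:=nh$ the window. *Vasicek's case* is $K=\frac12\mathbf 1_{[-1,1]}$, $\varepsilon=0$ and $m$ an integer; then $\widehat H_n$ is exactly his estimator. The estimator of Bouzebda et al. adds two boundary terms to $\bar q_n$. For the kernels below, these vanish when $\varepsilon>h$. Otherwise they destroy location invariance, so we omit them.

Section 2 gives the null law of $T_n$, and Section 3 that of a version of Parzen's statistic. Section 4 compares their powers. Section 5 lists what remains open. All proofs are collected in Section 6.

## 2. Main results

The following conditions are in force throughout.

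- **(K.1)** $K$ is an even probability density that vanishes outside $[-1,1]$.
- **(K.2)** $K$ is Lipschitz on $[-1,1]$ and positive on $]-1,1[$. Jumps at $\pm1$ are allowed.
- **(H.1)** $h\to0$ and $m=nh\to\infty$.

We consider two kinds of trimming.

- **(E.1)** $0\le\varepsilon\le\rho h$ for a fixed $\rho\in\,]0,1[$.
- **(E.2)** $\limsup\varepsilon<1/2$, and $\varepsilon/(h\log^pn)\to\infty$ for every $p$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $Q:=\Phi^{-1}$, $I:=\varphi\circ Q$, $q:=1/I$ and $z_r:=-Q(r/n)$. Define
$$\kappa:=\tfrac12\int(K*K)^2,\quad \Lambda_n:=z_1(z_1-z_m),\quad \omega_n:=z_m(z_1-z_m),\quad u_n:=\sqrt{\frac{\kappa}{nm}},\quad v_n:=\frac h{\Lambda_n}.$$
The moving average of a sequence $y=(y_i)_{i\in\mathbb Z}$ is
$$Ay(s):=\sum_iw_i(s)y_i,\qquad w_i(s):=\frac{K((s-i)/m)}{mW(s)},\qquad W(s):=\frac1m\sum_{j\in\mathbb Z}K\Big(\frac{s-j}m\Big).$$
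Let $E=(E_i)_{i\in\mathbb Z}$ be i.i.d. standard exponential variables. Let $H_n^0$ be the value of $\widehat H_n$ when each $D_i$ is replaced by $q(t_i)/n$. The centering constants are
$$\mu_m:=-\int_0^1\mathbb E\log AE(s)\,ds,\qquad \beta_n:=\tfrac12\log(2\pi e)-H_n^0,\qquad c_n:=\beta_n+(1-2\varepsilon)\mu_m .$$
Finally, $\gamma$ is Euler's constant, and
$$R_n:=z_1\Big(\frac{X_{n;n}-X_{1;n}}{\sigma_n}-2z_1\Big)$$
is the studentized range of David, Hartley and Pearson (1954), suitably normalized.

**Theorem 2.1.** *Assume (E.1). For a normal sample,*
$$T_n=c_n+u_n\mathcal N_n-v_n(R_n-2\gamma)+o_{\mathbb P}(u_n+v_n),\tag{2.1}$$
*where $(\mathcal N_n,R_n)\Rightarrow(\mathcal N,G+G')$. Here $\mathcal N$ is standard normal, $G$ and $G'$ are standard Gumbel, and the three are independent. Moreover $\omega_n\to\infty$ and*
$$\beta_n=-(2+o(1))\,h\log\omega_n+O(m^{-2}+n^{-1}\log n).\tag{2.2}$$
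*The term $m^{-2}$ is absent in Vasicek's case.*

**Corollary 2.2.** *In the same setting, let $m_*:=n^{1/3}(\log n)^{2/3}$.*

1. *If $m/m_*\to c\in[0,\infty[$, then*
$$\frac{T_n-c_n}{u_n}\Rightarrow\mathcal N-\frac{c^{3/2}}{2(1-\sqrt{2/3})\sqrt\kappa}\,(G+G'-2\gamma).$$
2. *If $m/m_*\to\infty$, then $(T_n-c_n)/v_n=2\gamma-R_n+o_{\mathbb P}(1)$. With probability tending to one, the entropy test takes the same decision as the level $\alpha$ test that rejects for a small studentized range.*
3. *In Vasicek's case, with $\Psi$ the digamma function, Song's limit*
$$\sqrt{6mn}\,\{T_n-\log(2m)+\Psi(2m)\}\Rightarrow\mathcal N$$
*holds if and only if $m=o\big(n^{1/3}(\log\log n)^{-2/3}\big)$.*

**Remark 2.3.** In part 2 the kernel affects only the centering. The limiting test is the most powerful invariant test of normality against the uniform law [Uthoff (1970)]. This fits the good power against short tails seen in simulations.

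The next result covers a fixed $\varepsilon$ with $h=n^{-\nu}$, $0<\nu<1$.

**Theorem 2.4.** *Assume (E.2), and put $d_n^2:=u_n^2+2\varepsilon^2m^{-1}\int K^2$. For a normal sample, $(T_n-c_n)/d_n\Rightarrow\mathcal N$. If also $\varepsilon\sqrt n\to\infty$, then, for some constants $c_n'$,*
$$T_n=c_n'-\varepsilon\log\frac{\bar q_n(\varepsilon)\,\bar q_n(1-\varepsilon)}{\sigma_n^2}+o_{\mathbb P}(d_n).$$

**Remark 2.5.** For fixed $\varepsilon$, the estimator $\widehat H_n$ therefore fluctuates on the scale $(nh)^{-1/2}$. The $\sqrt n$ rate stated in Theorem 2.2 of Bouzebda et al. (2011) does not hold for these kernels.

## 3. The smoothed Parzen statistic

Parzen (1979, 1990) proposed to normalize the spacings first and to smooth them afterwards. Bouzebda et al. (2011, Section 3) mention the resulting test without studying it. We use a circular version. Put $N:=n-1$ and
$$Y_i:=nI(t_i)D_i,\qquad 1\le i\le N.$$
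Extend $Y$ to $\mathbb Z$ with period $N$, and define
$$T_n^{(P)}:=\log\sigma_n-\frac1N\int_0^N\log AY(s)\,ds .$$
Large values are again significant. There is no trimming, and there is no transition.

**Theorem 3.1.** *For a normal sample and every bandwidth satisfying (H.1),*
$$u_n^{-1}\Big\{T_n^{(P)}-\mu_m-\frac{\log\log n}{2n}\Big\}\Rightarrow\mathcal N .$$

## 4. A comparison of powers

In this section $Z$ is standard normal. We begin with fixed alternatives.

**Theorem 4.1.** *Under (E.1), the test $T_n$ is consistent against every continuous non-normal law if and only if $h\log n\to0$. If this condition fails, there is a non-normal law with bounded density and finite variance against which the power has lower limit zero. The test $T_n^{(P)}$ is consistent against every continuous non-normal law under (H.1) alone.*

The proof also shows that a frequently quoted statement is false: finite variance, $m\to\infty$ and $m/n\to0$ do not suffice for the consistency of Vasicek's estimator.

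Even a consistent window can turn outliers into evidence for normality.

**Theorem 4.2.** *Assume (E.1) and $m/n^{1/3}\to\infty$. Let the observations have the law of $Z+V_n$, with $V_n$ independent of $Z$. Suppose that $\mathbb EV_n^2=o(h)$ and that, for some $\delta>0$,*
$$n\,\mathbb P\big(|Z+V_n|>(1+\delta)\sqrt{2\log n}\big)\to\infty .$$
*Then the power of $T_n$ tends to zero.*

**Remark 4.3.** Take Vasicek's test with $m\sim\sqrt n$, and the contaminated law
$$(1-n^{-b})N(0,1)+n^{-b}N(0,9),\qquad 1/2<b<8/9 .$$
Here $\mathbb EV_n^2=8n^{-b}$, and the quantity in the last condition is at least $n^{1-b-(1+\delta)^2/9-o(1)}$. The theorem applies. The sample contains about $n^{1-b}$ gross errors, yet the test accepts normality with probability tending to one, at every level.

We turn to smooth local alternatives. Let $g\in C^2(\mathbb R)$ be nonconstant, with $g'$ of compact support. Let $X_i:=Z_i+\delta_ng(Z_i)$, where $\delta_n\to0$ and the $Z_i$ are independent copies of $Z$. Put
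$$J(g):=\tfrac12\big\{\operatorname{Var}g(Z)-(\mathbb Eg'(Z))^2+\operatorname{Var}g'(Z)\big\}.$$
This is positive, because $\mathbb Eg'(Z)=\operatorname{Cov}(Z,g(Z))$. Let $d_n$ denote the null scale of the statistic. It is $u_n+v_n$ for $T_n$ under (E.1), it is given by Theorem 2.4 under (E.2), and it is $u_n$ for $T_n^{(P)}$.

**Theorem 4.4.** *Assume (E.1) or (E.2), with $\varepsilon\to0$ and $h^2=o(d_n)$. Under (E.1) these two conditions follow from $h\log n\to0$. Then*
$$T_n(X)=T_n(Z)+J(g)\delta_n^2+o_{\mathbb P}(\delta_n^2+d_n).$$
*The same expansion holds for $T_n^{(P)}$ under (H.1) alone. In each case the power tends to $\alpha$ if $\delta_n^2/d_n\to0$, and to $1$ if $\delta_n^2/d_n\to\infty$.*

The detectable departures are thus of order $\sqrt{d_n}$.

| Statistic | Order of $\sqrt{d_n}$ |
|---|---|
| $T_n$ under (E.1), $m\asymp\sqrt n$ | $n^{-1/4}(\log n)^{-1/2}$ |
| $T_n$ under (E.1), best window $m\asymp m_*$ | $n^{-1/3}(\log n)^{-1/6}$ |
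| $T_n$ under (E.2), best exponent | $n^{-3/8+o(1)}$ |
| $T_n^{(P)}$ | $n^{-1/2}h^{-1/4}$ |

No window that makes Vasicek's test consistent against all alternatives improves on the second line. The last line comes arbitrarily close to the parametric rate.

## 5. Concluding remarks and future works

The ratio $v_n/u_n$ decides whether the untrimmed test measures the irregularity of the spacings or the range. The passage to the Gumbel limit involves errors that decay only logarithmically. The results describe what the test detects in large samples, and they do not replace Monte Carlo critical values.

We have not treated kernels of unbounded support, such as the Gaussian kernel, or trimming levels between (E.1) and (E.2). The power of $T_n^{(P)}$ against sparse contamination is also left open.

## 6. Proofs

By invariance, the null sample may be taken standard normal, and we denote it by $Z_1,\dots,Z_n$. The letters $c,C$ denote positive constants and $M_n$ denotes an $O_{\mathbb P}(1)$ variable; all may change from line to line. We write $\widetilde O(x)$ for a quantity bounded by $M_n\,x\log^pn$ for some fixed $p$, uniformly in the indices concerned. For $t\in[0,1]$ put $t^*:=\min(t,1-t)$. For positions $i,s\in[0,n]$ put $i^*:=\min(i,n-i)$ and $s^*:=\min(s,n-s)$.

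Let $\theta:=\log q=\frac12Q^2+\frac12\log2\pi$. The function $I$ is concave, $I'=-Q$, and Mills' ratio gives $I(t)\asymp t^*(1+|Q(t)|)$. Hence
$$q(t)+|\theta'(t)|\le C/t^*,\qquad|\theta''(t)|\le C/t^{*2}.\tag{6.1}$$
As $t\to0$, we have $I(t)\sim t|Q(t)|$ and $Q(t)^2\sim2\log(1/t)$, so that
$$|Q(t)|\,\{Q(xt)-Q(t)\}\to\log x\quad\text{locally uniformly in }x>0.\tag{6.2}$$
Taking $t=h$ and $x$ small shows that $\omega_n\to\infty$. Also $\omega_n\le\Lambda_n\le2\log n$, and $\Lambda_n\asymp\log n$ when $m\ge n^{1/4}$.

The function $W$ has period one and mean one, and $W=1+O(1/m)$ because $K$ has bounded variation. It follows that
$$\sum_iw_i(s)=1,\qquad\int_{\mathbb R}w_i(s)\,ds=1,\qquad 0\le w_i\le C/m .$$

Put $\Gamma_i:=E_0+\dots+E_{i-1}$, $\Gamma:=\Gamma_{n+1}$ and $U_i:=\Gamma_i/\Gamma$. We may take $Z_{i;n}=Q(U_i)$. By the mean value theorem there are $\xi_i\in[U_i,U_{i+1}]$ such that
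$$Y_i=E_ie^{\eta_i},\qquad\eta_i:=\theta(\xi_i)-\theta(t_i)+\log(n/\Gamma),\qquad1\le i\le N.$$

**Lemma 6.1.**

- (a) *$|\eta_i|\le M_n\min\{1,n^{-1/2}(t_i^*)^{-5/8}\}$, and $\eta_i=\widetilde O(1/\sqrt{i^*})$.*
- (b) *$\eta_i-\eta_j=\widetilde O(\sqrt m/i^*)$ for $i^*\ge4m$ and $|i-j|\le2m$.*
- (c) *$\sum_{i^*\le r}|Y_i-E_i|=O_{\mathbb P}(\sqrt r)$ for any nonrandom $r=r(n)\in[1,n]$.*
- (d) *$\sum_{i=1}^N\eta_i=n\log\sigma_n-(\Gamma-n)+O_{\mathbb P}(\log n)$.*
- (e) *The process $t\mapsto\sqrt n\,\eta_{\lceil nt\rceil}$ is asymptotically equicontinuous in probability on compact subsets of $]0,1[$.*

*Proof.* Put $e_i:=n\xi_i-i$. Apply the strong law to the partial sums of $E_0,\dots,E_n$ taken from either end. This gives $|e_i|\le M_ni^*$, and $t^*\ge t_i^*/M_n$ for every $t$ in the convex hull of $t_i,U_i,U_{i+1}$. By (6.1),
$$|\eta_i|\le M_n\big(|e_i|/i^*+n^{-1/2}\big).\tag{6.3}$$
The Hájek–Rényi inequality gives $|\Gamma_i-i|\le M_nn^{1/8}i^{3/8}$. Bernstein's inequality and a union bound give $\Gamma_j-\Gamma_i-(j-i)=\widetilde O(\sqrt{j-i})$ for $i<j$. Insert these bounds in
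$$nU_i-i=(n/\Gamma)(\Gamma_i-i)+i(n/\Gamma-1),$$
and argue symmetrically from the upper end. We obtain
$$|e_i|\le M_nn^{1/8}(i^*)^{3/8},\qquad e_i=\widetilde O(\sqrt{i^*}),\qquad e_i-e_j=\widetilde O(\sqrt{|i-j|+1}),\tag{6.4}$$
and the same bounds hold for $nU_i-i$. With (6.3), this proves (a).

For (b), write $\theta(\xi_i)-\theta(t_i)=n^{-1}e_i\int_0^1\theta'(t_i+ve_i/n)\,dv$. By (6.1),
$$|\eta_i-\eta_j|\le M_n\Big\{\frac{|e_i-e_j|}{i^*}+\frac{|e_j|\,(|i-j|+|e_i-e_j|)}{i^{*2}}\Big\},$$
and (6.4) applies.

For (c), part (a) gives $|Y_i-E_i|\le M_nE_i|\eta_i|$. Now use (6.3), Markov's inequality, and the bound $\mathbb Ee_i^2\le Ci^*$ given by the beta laws of $U_i$ and $U_{i+1}$.

For (d), the supremum and the variation of $\theta$ on $[U_1,U_n]$ are $O_{\mathbb P}(\log n)$. Hence
$$\sum_{i=1}^N\theta(\xi_i)=\sum_{i=1}^n\theta(U_i)+O_{\mathbb P}(\log n)=\frac n2\log(2\pi e)+\frac12\sum_{i=1}^n(Z_i^2-1)+O_{\mathbb P}(\log n).$$
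It remains to note that $\frac12\sum(Z_i^2-1)=n\log\sigma_n+O_{\mathbb P}(1)$, that $\sum\theta(t_i)=\frac n2\log(2\pi e)+O(\log n)$, and that $N\log(n/\Gamma)=n-\Gamma+O_{\mathbb P}(1)$.

For (e), uniformly for $t_i$ in a compact subset of $]0,1[$,
$$\sqrt n\,\eta_i=\theta'(t_i)\sqrt n(U_i-t_i)+\sqrt n\log(n/\Gamma)+o_{\mathbb P}(1).$$
The uniform quantile process converges weakly to a Brownian bridge, which gives the claim. $\square$

From now on, $\ell(x):=x-1-\log x$.

**Lemma 6.2.** *We have $\mathbb E\ell(AE(s))\le C/m$, and so $0\le\mu_m\le C/m$. If $J_n$ are intervals with $|J_n|\asymp n$, then*
$$\Big(\frac m{\kappa|J_n|}\Big)^{1/2}\Big\{\int_{J_n}\ell(AE(s))\,ds-|J_n|\mu_m\Big\}\Rightarrow\mathcal N.$$

*Proof.* Rosenthal's inequality gives $\|AE(s)-1\|_p\le C_pm^{-1/2}$. Since $AE(s)$ is at least $c$ times a mean of $\lfloor m\rfloor$ exponentials, $\|1/AE(s)\|_p\le C_p$ for large $n$. Therefore $\ell(AE)$ equals $\frac12(AE-1)^2$ plus a remainder of $L^2$ norm $O(m^{-3/2})$. This gives the first claim. By periodicity, the integral has mean $|J_n|\mu_m+O(1/m)$.

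The process $AE$ is $2m$-dependent, so the integrated remainder has variance $O(n/m^2)=o(n/m)$. For the main term,
$$\operatorname{Cov}\big((AE(s)-1)^2,(AE(s')-1)^2\big)=2\Big(\sum_iw_i(s)w_i(s')\Big)^2+6\sum_iw_i(s)^2w_i(s')^2 .$$
This equals $2m^{-2}(K*K)^2((s-s')/m)+O(m^{-3})$, and it vanishes for $|s-s'|>2m$. Thus $\frac12\int_{J_n}(AE-1)^2$ has variance $(1+o(1))\kappa|J_n|/m$.

Cut $J_n$ into blocks of lengths between $3m$ and $6m$. The block integrals are $1$-dependent and have bounded fourth moments. The central limit theorem for such arrays [Berk (1973)] completes the proof. $\square$

Put $S(s):=\bar q_n(s/n)$. Let $S^0(s)$ be its value when each $D_i$ is replaced by $q(t_i)/n$, and let $L:=\log(S/S^0)$. Then
$$L(s)=\log\sum_{i=1}^Np_i(s)Y_i,$$
where the weights $p_i(s)$ are proportional to $w_i(s)q(t_i)$ and sum to one. In particular,
$$\sup_s|L(s)|\le\max_i|\log Y_i|=O_{\mathbb P}(\log n).\tag{6.5}$$
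Let $k:=n\varepsilon$, and let $\bar s$ be the point of $[k,n-k]$ nearest to $s$.

**Lemma 6.3.** *If $\max(5m,k)\le a<n/2$, then*
$$nT_n=n\beta_n+\int_a^{n-a}\ell(AE(s))\,ds-\int_{s^*<a}L(\bar s)\,ds+\widetilde O(\sqrt a).\tag{6.6}$$
*Moreover $L(s)=\log AE(s)+\widetilde O(a^{-1/2})$ at $s=a$ and at $s=n-a$.*

*Proof.* Let $s^*\ge5m$ and $PE(s):=\sum p_i(s)E_i$. By Lemma 6.1(b),
$$L(s)=\log PE(s)+\eta_{\lceil s\rceil}+\widetilde O(\sqrt m/s^*).$$
By (6.1), $p_i(s)=w_i(s)\exp\{O(m/s^*)\}$. Hence $PE\asymp AE$ and $\|PE(s)-AE(s)\|_2\le C\sqrt m/s^*$. The Cauchy–Schwarz inequality gives
$$\mathbb E|\log PE(s)-\log AE(s)|\le C\sqrt m/s^* .$$
With Lemma 6.1(a), this proves the second claim. Integrating in $s$, it also gives
$$\int_a^{n-a}L=\int_a^{n-a}(AE-1)-\int_a^{n-a}\ell(AE)+\sum_{i=1}^N\eta_i+\widetilde O(\sqrt a).$$
The first integral on the right is $\sum_{i=0}^n\alpha_i(E_i-1)$, where $0\le\alpha_i\le1$, and $\alpha_i=1$ for $i^*\ge a+m$. It therefore equals $\Gamma-n+O_{\mathbb P}(\sqrt a)$. By Lemma 6.1(d),
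$$\int_a^{n-a}L=n\log\sigma_n-\int_a^{n-a}\ell(AE)+\widetilde O(\sqrt a).$$
Substitute this in the identity $nT_n=n\beta_n+n\log\sigma_n-\int_0^nL(\bar s)\,ds$. $\square$

**Proof of Theorem 2.1.** Take $a=5m$ in (6.6), and put
$$\mathcal N_n:=\frac1{nu_n}\Big\{\int_{5m}^{n-5m}\ell(AE)-n(1-2\varepsilon)\mu_m\Big\}.$$
Since $nu_n\to\infty$, Lemma 6.2 gives $\mathcal N_n\Rightarrow\mathcal N$. Let $G_n:=-z_1(Z_{1;n}+z_1)$ and $G_n':=z_1(Z_{n;n}-z_1)$. By (6.2),
$$G_n=-\log E_0+o_{\mathbb P}(1),\qquad G'_n=-\log E_n+o_{\mathbb P}(1).$$
Also $R_n=G_n+G_n'+o_{\mathbb P}(1)$, because $\sigma_n=1+O_{\mathbb P}(n^{-1/2})$. The variable $\mathcal N_n$ involves neither $E_0$ nor $E_n$, so the joint convergence follows.

By passing to subsequences, we may treat $m<n^{1/4}$ and $m\ge n^{1/4}$ separately. In the first case, (6.5) shows that the last two terms of (6.6) are $\widetilde O(m)=o_{\mathbb P}(nu_n)$. As $v_n=o(u_n)$, (2.1) holds.

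In the second case, $\widetilde O(m^{3/4})=o_{\mathbb P}(m/\Lambda_n)$. By the symmetry of the two ends, it suffices to prove
$$\int_0^{5m}L(\bar s)\,ds=\frac m{\Lambda_n}\{G_n-\gamma+o_{\mathbb P}(1)\}.\tag{6.7}$$

*Step 1: the size of $S^0$.* For $s=xm$ with $0\le x\le5$, put
$$B(s):=hS^0(s)=\sum_{i=1}^NK(x-i/m)\,q(t_i)/n .$$
For $i\le8m$ we have $q(t_i)/n\asymp1/(iz_i)\le C/(iz_m)$. We claim that
$$B(s)\ge\frac c{z_m},\qquad B(s)=K(x)(z_1-z_m)+O\Big(\frac1{z_m}\Big)\ \ (x<1),\qquad B(s)\le C\,\frac{1+|\log(x-1)|}{z_m}\ \ (x>1).\tag{6.8}$$
The first bound comes from the indices $i\in[s+m/4,s+m/2]$. For the second, use $|K(x-i/m)-K(x)|\le Ci/m$ for $i\le m$, together with $\sum_{i\le m}q(t_i)/n=z_1-z_m+O(1/z_1)$. The indices $i>m$ contribute $O(1/z_m)$. For the third, sum $C/(iz_m)$ over $s-m\le i\le6m$.

Since $\omega_n\to\infty$, the ratio
$$\lambda_n(x):=K(x)(z_1-z_m)/B(xm)$$
tends to $1$ uniformly on compact subsets of $[0,1[$. By (6.8) it is bounded on $[0,1[$, and it vanishes for $x>1$.

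*Step 2: the fluctuation of $S$.* Let $b:=\lceil7m\rceil$ and $\zeta_j:=\sum_{j\le i<b}\{D_i-q(t_i)/n\}$. Since $q$ decreases on $]0,1/2]$,
$$0\le\sum_{j\le i<b}q(t_i)/n-\{Q(t_b)-Q(t_j)\}\le q(t_j)/n.\tag{6.9}$$
Also $Z_{j;n}-Q(t_j)=\widetilde O(j^{-1/2})$ for $j\le b$, by (6.1) and (6.4). Hence $\zeta_j=\widetilde O(j^{-1/2})$.

For fixed $i$, we have $z_1q(t_i)/n\to1/i$ and $z_1\{Q(t_{i+1})-Q(t_i)\}\to\log(1+1/i)$. The series $\sum_i\{1/i-\log(1+1/i)\}$ has sum $\gamma$, and (6.9) controls the tails. We conclude that
$$z_1\zeta_1=G_n-\gamma+o_{\mathbb P}(1).$$

With $K_j:=K((s-j)/m)$, summation by parts gives, for $s\le5m$,
$$h\{S(s)-S^0(s)\}=K_1\zeta_1+\sum_{j=2}^{b-1}(K_j-K_{j-1})\zeta_j .$$
Here $|K_j-K_{j-1}|\le C/m$, except for at most two indices, which lie within distance one of $s\pm m$. Suppose that $|s-m|>\sqrt m$. Then any exceptional index in the sum is at least $\sqrt m-1$, and $K_1=K(x)+O(1/m)$. The right side is therefore $K(x)\zeta_1+\widetilde O(m^{-1/4})$. Dividing by $B(s)$, we get
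$$\frac{S(s)}{S^0(s)}=1+\lambda_n(x)\frac{z_1\zeta_1}{\Lambda_n}+\widetilde O(m^{-1/4}).$$

Take logarithms, using $\Lambda_n\to\infty$, and integrate. The set $|s-m|\le\sqrt m$ contributes $\widetilde O(\sqrt m)$ by (6.5). The point $k\le\rho m$ lies outside this set, and $\int_0^5\lambda_n(\max(x,k/m))\,dx\to1$. This proves (6.7), and hence (2.1).

*Step 3: the centering.* We have $n\beta_n=\int_0^n\{\theta(s/n)-\log S^0(\bar s)\}\,ds$. Since $K$ is even and of bounded variation, $\sum_iw_i(s)(i-s)=O(1)$. For $s^*\ge5m$, Taylor's formula and (6.1) then give
$$\log S^0(s)=\theta(s/n)+\log W(s)+O(1/s^*+m^2/s^{*2}).$$
Moreover $\int_0^1\log W=O(m^{-2})$, and $W=1$ almost everywhere in Vasicek's case. This range thus contributes $O(m+\log n+n/m^2)$, without the last term in Vasicek's case.

At the lower end, (6.1) gives $\int_0^{5m}\theta(s/n)\,ds=-5m\log(hz_m)+O(m)$. By (6.8), this end contributes
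$$-\int_0^{5m}\log\{z_mB(\bar s)\}\,ds+O(m)=-(1+o(1))\,m\log\omega_n .$$
The upper end contributes the same amount, and (2.2) follows. $\square$

**Proof of Corollary 2.2.** We have $v_n/u_n=m^{3/2}/(\Lambda_n\sqrt{\kappa n})$. This ratio tends to zero for $m<n^{1/4}$, and otherwise it is of order $(m/m_*)^{3/2}$. When $m\asymp m_*$, we have $\Lambda_n\sim2(1-\sqrt{2/3})\log n$. Parts 1 and 2 follow, since $G+G'$ has a continuous and strictly increasing distribution function.

In Vasicek's case, $\kappa=1/6$ and $\mu_m=\log(2m)-\Psi(2m)$. Since $v_n=o(h)$ and $n^{-1}\log n=o(u_n+h)$,
$$T_n-\mu_m=u_n\{\mathcal N_n+o_{\mathbb P}(1)\}-\{2+o_{\mathbb P}(1)\}\,h\log\omega_n .$$
Song's limit therefore holds exactly when $m^3\log^2\omega_n=o(n)$. This is true for $m\le n^{1/4}$ and false for $m\ge n^{1/2}$. In between, $\omega_n\asymp\log n$. $\square$

**Proof of Theorem 2.4.** Take $a=k$ in Lemma 6.3. Then
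$$n(T_n-c_n)=\int_k^{n-k}\{\ell(AE)-\mu_m\}-k\{L(k)+L(n-k)\}+\widetilde O(\sqrt k),$$
and $L$ may be replaced by $\log AE$ with an error of the same order. By (E.2), $\widetilde O(\sqrt k)=o_{\mathbb P}(k/\sqrt m)$.

Removing a length $3m$ from each end of the integral changes it by $O_{\mathbb P}(1)$ and makes the three terms independent. Lemma 6.2 applies to the integral. By Lyapunov's theorem, $\sqrt m\log AE(k)$ and $\sqrt m\log AE(n-k)$ converge to $N(0,\int K^2)$. The resulting asymptotic variance of $T_n$ is $d_n^2-2\varepsilon u_n^2$, and $\varepsilon u_n^2\le Cn^{-1/2}d_n^2$. This proves the first claim.

If $\varepsilon\sqrt n\to\infty$, the integral is $o_{\mathbb P}(nd_n)$. Since $\varepsilon\log\sigma_n=o_{\mathbb P}(d_n)$, the second claim follows. $\square$

**Proof of Theorem 3.1.** Let $Q_n$ be the empirical quantile function. Summation by parts gives
$$r_n:=\frac1{\sigma_n}\int_0^1Q_n(t)Q(t)\,dt=\frac1{\sigma_n}\sum_{i=1}^NI(t_i)D_i .$$
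Hence $\overline Y:=N^{-1}\sum_{i=1}^NY_i=(n/N)\,r_n\sigma_n$. For normal samples, del Barrio, Cuesta-Albertos, Matrán and Rodríguez-Rodríguez (1999) proved that
$$n(1-r_n^2)-\int_{1/(n+1)}^{n/(n+1)}\frac{t(1-t)}{I(t)^2}\,dt$$
converges in law. By Mills' ratio, the integral is $\log\log n+O(1)$. In particular $\overline Y=1+O_{\mathbb P}(n^{-1/2})$. Since $\int_0^NAY=N\overline Y$, we obtain
$$NT_n^{(P)}=N\log\frac{\sigma_n}{\overline Y}-N\ell(\overline Y)+\int_0^N\ell(AY)=\tfrac12\log\log n+\int_0^N\ell(AY)+O_{\mathbb P}(1).$$
The idea of splitting an entropy statistic into a Shapiro–Wilk part and a spacings part is Parzen's (1990). By Lemma 6.2, it remains to show that
$$\int_0^N\ell(AY)=\int_{5m}^{n-5m}\ell(AE)+o_{\mathbb P}(h^{-1/2}).$$

The part of $[0,N]$ outside $[5m,n-5m]$ forms an arc of length $O(m)$ on the circle. On this arc, replacing $Y$ by the periodic extension of $E_1,\dots,E_N$ changes $AY$ by $O_{\mathbb P}(m^{-1/2})$ uniformly, by Lemma 6.1(c). Summation by parts and Kolmogorov's inequality then give $\sup|AY-1|=O_{\mathbb P}(m^{-1/2})$ there. The arc contributes $O_{\mathbb P}(1)$.

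On $[5m,n-5m]$, write $AY=e^{\chi}AE$. The value $\chi(s)$ lies between the smallest and the largest $\eta_i$ with $|i-s|\le m$. We have the identity
$$\ell(AY)-\ell(AE)=\ell(e^\chi)+(AE-1)(e^\chi-1).$$
By Lemma 6.1(a), the first term integrates to at most $M_n\int_{5h}^{1/2}t^{-5/4}dt=O_{\mathbb P}(h^{-1/4})$. The second integrates to $h^{-1/2}\int_{5h}^{1-5h}f_n\psi_n$, where
$$f_n(t):=\sqrt m\,\{AE(nt)-1\},\qquad\psi_n(t):=\sqrt n\,\{e^{\chi(nt)}-1\}.$$

We show that $\int f_n\psi_n=o_{\mathbb P}(1)$. We have $\mathbb Ef_n(t)^2\le C$ and $|\psi_n(t)|\le M_n(t^*)^{-5/8}$. The range $t^*\le\delta$ thus contributes at most $M_n$ times a variable of mean $O(\delta^{3/8})$. On $[\delta,1-\delta]$, replace $\psi_n$ by its values at the left endpoints of a fixed partition. By Lemma 6.1(e), the error is arbitrarily small in probability when the partition is fine and $n$ is large. Finally, the integral of $f_n$ over each interval of the partition has mean zero and variance $O(h)$. Let $n\to\infty$, then refine the partition, and then let $\delta\to0$. $\square$

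We record a consequence of the null theorems. Every subsequence has a further subsequence along which the centered statistic, divided by $d_n$, converges to a law with a continuous and strictly increasing distribution function. Hence the critical value lies within $O(d_n)$ of the centering. A change of $o_{\mathbb P}(d_n)$ in the statistic leaves the limiting rejection probability equal to $\alpha$.

The next two proofs use a deterministic inequality. Let $X_i=Z_i+\Delta(Z_i)$, with $\Delta$ nondecreasing. Put $j:=\lfloor\rho m\rfloor$ and
$$\Omega_n:=\max\{\Delta(Z_{j+1;n})-\Delta(Z_{1;n}),\ \Delta(Z_{n;n})-\Delta(Z_{n-j;n})\}.$$
Under (E.1),
$$T_n(X)\le T_n(Z)+\log\frac{\sigma_n(X)}{\sigma_n(Z)}-\rho h\log\Big(1+\frac{c\,\Omega_n}{Z_{n;n}-Z_{1;n}}\Big),\tag{6.10}$$
where $c=\min_{[-\rho,\rho]}K/\max K$. Indeed, no spacing decreases, so $\bar q_n$ decreases nowhere. On $[0,\rho h]$ it increases by at least $h^{-1}\{\Delta(Z_{j+1;n})-\Delta(Z_{1;n})\}\min_{[-\rho,\rho]}K$, from a value of at most $h^{-1}(Z_{n;n}-Z_{1;n})\max K$. The upper end is symmetric.

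**Proof of Theorem 4.1.** Let $F$ be continuous and non-normal. We first check that $r_n$ converges almost surely to a limit smaller than one. If the variance is finite, this follows from $Q_n\to F^{-1}$ in $L^2$ and the case of equality in the Cauchy–Schwarz inequality. Otherwise $\sigma_n\to\infty$, and for each small $\delta>0$,
$$r_n\le\frac1{\sigma_n}\int_\delta^{1-\delta}Q_nQ+\Big(\int_{t^*<\delta}Q^2\Big)^{1/2},$$
so that $r_n\to0$.

By Jensen's inequality, $T_n^{(P)}\ge-\log r_n-\log(n/N)$. The critical values of this test tend to zero, so it is consistent.

For $T_n$, normalize the sample so that $\sigma_n=1$. The range is then at most $\sqrt{2n}$, so $\bar q_n\le Cn^{3/2}$. Since $I$ is concave and $K$ is even,
$$\int_{2h}^{1-2h}\bar q_nI\le\sum_iI(t_i)D_i=r_n .$$
Recall that $\frac12\log(2\pi e)=-\int_0^1\log I$. Use Jensen's inequality on $[2h,1-2h]$ and the crude bound elsewhere. This gives
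$$T_n\ge-(1-4h)\log r_n-Ch\log n .$$
If $h\log n\to0$, the critical values tend to zero by Theorem 2.1, and the test is consistent.

Conversely, suppose that $h\log n\ge c_0>0$ along a subsequence. Take
$$\Delta(z):=\int_b^{\max(z,b)}e^{y^2/8}\,dy .$$
The law of $Z+\Delta(Z)$ is non-normal, with a bounded density and a finite variance $\sigma^2$. Choose $b>0$ so large that $\log\sigma<\rho c_0/10$. With probability tending to one,
$$\Omega_n\ge e^{Z_{n-1;n}^2/8}(Z_{n;n}-Z_{n-1;n})=n^{1/4+o_{\mathbb P}(1)} .$$
By (6.10), $T_n(X)\le T_n(Z)-\rho c_0/10$ with probability tending to one along the subsequence. Since $d_n\to0$, the power tends to zero there.

As $\limsup c_n\le0$, the statistic $T_n(X)$ is then negative and bounded away from zero. A consistent entropy estimator would give it a nonnegative limit. This justifies the comment after the theorem. $\square$

**Proof of Theorem 4.2.** Let $F_n$ be the distribution function of $Z+V_n$. Since $I$ is concave,
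$$F_n'(x)=\mathbb EI(\Phi(x-V_n))\le I(F_n(x)).$$
Thus $F_n^{-1}\circ\Phi$ has derivative at least one, a known dispersive property [Lewis and Thompson (1981)]. We may therefore take $X_i=Z_i+\Delta(Z_i)$, where $\Delta(z):=F_n^{-1}(\Phi(z))-z$ is nondecreasing.

No pairwise distance decreases, so $\sigma_n^2(X)-\sigma_n^2(Z)$ is nonnegative. Its mean is at most $\operatorname{Var}V_n=o(h)$. Hence $\log\{\sigma_n(X)/\sigma_n(Z)\}=o_{\mathbb P}(h)$.

The monotone coupling minimizes the mean square distance, so $\mathbb E\Delta(Z)^2\le\mathbb EV_n^2$. It follows that $\sum_i\Delta(Z_i)^2=o_{\mathbb P}(m)$. By monotonicity, $\Delta(Z_{j+1;n})^2$ and $\Delta(Z_{n-j;n})^2$ are each at most $j^{-1}\sum_i\Delta(Z_i)^2=o_{\mathbb P}(1)$.

With probability tending to one, $\max|Z_i|\le\sqrt{2\log n}$ and $\max|X_i|>(1+\delta)\sqrt{2\log n}$. On this event, $\Delta(Z_{n;n})$ or $-\Delta(Z_{1;n})$ exceeds $\delta\sqrt{2\log n}$. Therefore $\Omega_n/(Z_{n;n}-Z_{1;n})\ge\delta/3$ with probability tending to one.

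By (6.10), $T_n(X)\le T_n(Z)-c'h$ with probability tending to one, for some $c'>0$. Finally $u_n=o(h)$ because $m^3/n\to\infty$, and $v_n=o(h)$ because $\Lambda_n\to\infty$. The power tends to zero. $\square$

**Proof of Theorem 4.4.** The function $\lambda:=g'\circ Q$ is Lipschitz and vanishes near $0$ and $1$. Put $g_0:=\int_0^1\lambda=\mathbb E\,Zg(Z)$. For large $n$, the map $z\mapsto z+\delta_ng(z)$ is increasing. It multiplies the $i$-th spacing by $1+\delta_ng_i$, where $\max_i|g_i-\lambda(t_i)|=O_{\mathbb P}(n^{-1/2})$.

For either statistic, the logarithmic integral changes by $\int_0^1\log(1+\delta_n\bar g_n(t))\,dt$, where $\bar g_n(t)$ is a weighted mean of the $g_i$ in the relevant window. Since $\lambda$ vanishes near the ends, neither the trimming nor the periodic extension affects the bound
$$\sup_t|\bar g_n(t)-\lambda(t)|=O_{\mathbb P}(h+n^{-1/2}).\tag{6.11}$$
Also
$$\sigma_n^2(X)/\sigma_n^2(Z)=1+2\delta_n\{g_0+O_{\mathbb P}(n^{-1/2})\}+\delta_n^2\{\operatorname{Var}g(Z)+o_{\mathbb P}(1)\}.$$
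Expanding the logarithms, we find that the statistic changes by
$$J(g)\delta_n^2+\delta_n\Big\{g_0-\int_0^1\bar g_n+O_{\mathbb P}(n^{-1/2})\Big\}+o_{\mathbb P}(\delta_n^2).$$
Since $nd_n\to\infty$, it suffices to show that $\int_0^1\bar g_n=g_0+o_{\mathbb P}(\sqrt{d_n})$. For $T_n$, this follows from (6.11) and $h^2=o(d_n)$.

For $T_n^{(P)}$, let $Y$ refer to the normal sample, and let $Yg$ be the periodic sequence $(Y_ig_i)$. Then $\bar g_n(t)=A(Yg)(Nt)/AY(Nt)$, and therefore
$$\int_0^1\bar g_n=\frac1N\sum_{i=1}^NY_ig_i-\int_0^1\{AY(Nt)-1\}\lambda(t)\,dt-\int_0^1\{AY(Nt)-1\}\{\bar g_n(t)-\lambda(t)\}\,dt .$$
By Lemma 6.1(c), $\sum_ia_i(Y_i-1)=O_{\mathbb P}(\sqrt n)$ for bounded nonrandom $a_i$. So the first term is $g_0+O_{\mathbb P}(n^{-1/2})$ and the second is $O_{\mathbb P}(n^{-1/2})$.

The same lemma gives $\int_0^1|AY(Nt)-1|\,dt=O_{\mathbb P}(m^{-1/2})$. By (6.11), the third term is $O_{\mathbb P}(m^{-1/2}(h+n^{-1/2}))=O_{\mathbb P}(n^{-1/2})$. This proves the expansion. The statements about power follow from the observation on critical values made above. $\square$
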